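\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator*{\argmin}{argmin}

\title{Optimal second-order rates for inverse probability weighted estimators
based on the highly adaptive lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse probability weighting estimates a causal effect without a model for the
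outcome. Ertefaie, Hejazi and van der Laan showed that it is efficient, with
remainder $o_p(n^{-1/2})$, when the propensity score is fitted by an
undersmoothed highly adaptive lasso. Their theorem requires both nuisance
functions to have finite sectional variation norm, and it requires the selected
basis functions to approximate an unknown function. We propose a loss function
under which the second requirement disappears and the remainder is of order
$n^{-3/4}$, up to logarithms, in every dimension and for every covariate
distribution. We prove that no estimator has a worst-case remainder of smaller
order than $n^{-3/4}$. Finite variation is not needed either. We grade the
inverse propensity score and the outcome regression by exponents
$\alpha,\beta\in(0,1]$, where finite variation gives exponent one. Uniformly
efficient weighting is then possible if and only if $\alpha+2\beta>1$, and we
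find the optimal exponent of the remainder throughout this region. The region
contains models in which neither nuisance function is estimable at rate
$n^{-1/4}$. We also remove the approximation requirement for the truncated
log-likelihood fit.
\end{abstract}

\section{Introduction}\label{intro}

Weighting by the inverse of the propensity score is a standard way to correct
for confounding and missing data \citep{robins1994}. The weights can be built
before any outcome is seen, and one set of weights serves every outcome in a
study. The efficiency of the resulting estimator depends on how the propensity
score is fitted. \citet{hirano2003} showed that a logistic series fit attains
the efficiency bound of \citet{hahn1998}, under smoothness conditions that grow
with the number $d$ of covariates.

The highly adaptive lasso \citep{benkeser2016,vdl2017} replaces such conditions
by a bound on the sectional variation norm, and converges at rate $n^{-1/3}$ up
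to logarithms \citep{bibaut2019,fang2021}. Theorem~1 of \citet{ertefaie2020}
states that an undersmoothed fit of this kind gives an efficient weighted
estimator. It assumes that the propensity score and the outcome regression have
finite variation norm. It also assumes that the basis functions selected for
the propensity score approximate the ratio of the two functions to within
$O_p(n^{-1/4})$. This is an assumption on the output of an algorithm that never
sees the outcomes, and it is still used in recent extensions \citep{wolf2026}.
The theorem gives no rate for the remainder of the linear expansion beyond
$o_p(n^{-1/2})$. For doubly robust estimators built from two highly adaptive
lasso fits, the usual product bound gives $n^{-2/3}$, up to logarithms.

Other approaches weaken some of these conditions. Balancing estimators are
efficient under little more than positivity when the outcome regression lies in
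a suitable Donsker class \citep{hirshberg2019,hirshberg2021}.
\citet{bradic2019} and \citet{gu2026} go below the product bound in
approximately sparse and black-box models. \citet{han2026} study the weights
implied by sieve regression, under eigenvalue and growth conditions on the
sieve. Higher-order and doubly cross-fitted estimators have small remainders
over H\"older classes \citep{robins2008,newey2018}. We know of no result that
identifies the smallest possible remainder under a sectional variation bound,
or the weakest conditions of this type under which weighting is efficient.

We answer both questions. Our estimator combines the highly adaptive lasso with
a linear correction that is computed one unit at a time. It improves on earlier
results in three ways:
\begin{enumerate}[label=(\roman*),leftmargin=1cm]
\item compared with the theorem of \citet{ertefaie2020}, it needs no assumption
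on the selected basis functions or on the norm of the fit, and its remainder is
of order $n^{-3/4}$ up to logarithms, an exponent that no estimator can improve;
\item compared with product-rate and Donsker conditions, its condition for
efficiency is strictly weaker, is necessary for weighting estimators, and allows
both nuisance functions to have minimax rates arbitrarily close to $n^{-1/5}$;
and
\item compared with series methods, it places no condition on the covariate
distribution, which may be discrete, continuous or singular.
\end{enumerate}
Theorems~\ref{th:upper} and~\ref{th:lower} give the upper and lower bounds.
Theorem~\ref{th:lik} returns to the log-likelihood loss and proves efficiency,
without the approximation assumption, over an explicit range of penalties.

Several ingredients are borrowed. Our loss modifies the one behind stable
balancing weights and the Riesz lasso \citep{zubizarreta2015,chernozhukov2022}.
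The correction is a least mean squares recursion \citep{widrow1960}, and
\citet{deshpande2018} used a related recursion to debias adaptive regressions.
Our analysis of it follows that of the self-balancing walk
\citep{alweiss2021,dwivedi2024}. The dyadic factorization of orthants is
standard in discrepancy theory \citep{matousek2020}. The lower bound uses a
sparse version of the mixtures of \citet{robins2009}. Finally, \citet{cai2005}
showed that thresholding improves the estimation of quadratic functionals in
the Gaussian sequence model. For $\alpha=\beta$, our threshold and the first
exponent in (\ref{eq:rho}) have counterparts in their theory.

\section{Preliminaries}\label{prelim}

\subsection{Data, notation, and target parameter}

We observe $n\ge2$ independent copies of $O=(W,A,Y)\sim P_0$, with covariates
$W\in[0,1]^d$, treatment $A\in\{0,1\}$ and outcome $Y\in\R$. Write
\[
G_0(w)=\pr(A=1\mid W=w),\qquad H_0=1/G_0,\qquad Q_0(w)=\E(Y\mid A=1,W=w).
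\]
The target is $\psi_0=\E\{Q_0(W)\}$. Under consistency, positivity and no
unmeasured confounding, it is the mean counterfactual outcome under treatment.

Let $P_n$ be the empirical distribution. We identify a function of $W$ with the
vector of its values on the sample. For $f,g\in\R^n$, let
$\ip fg=n^{-1}\sum_if_ig_i$ and $\|f\|_n^2=\ip ff$. The Euclidean norm is
$|\cdot|$, the $L_1$-norm of a vector is $|\cdot|_1$, and the $L^2(P_0)$-norm is
$\|\cdot\|_2$. Throughout, $\ell=\lfloor\log_2n\rfloor+1$.

\subsection{Weighting estimators and their remainder}

The canonical gradient of the target in the nonparametric model is
\[
D^\star(P_0)=AH_0(W)\{Y-Q_0(W)\}+Q_0(W)-\psi_0 .
\]
The \emph{remainder} of an estimator $\hat\psi$ is
$R_n=\hat\psi-\psi_0-P_nD^\star(P_0)$, and $\hat\psi$ is efficient when
$R_n=o_p(n^{-1/2})$. A \emph{weighting estimator} has the form
\begin{equation}\label{eq:ipw}
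\hat\psi=n^{-1}\sum_{i=1}^nA_i\omega_iY_i ,
\end{equation}
where the weights $\omega_i$ are functions of $(W_j,A_j)_{j\le n}$. Put
$r_i=A_i\omega_i-1$ and $\xi_i=A_iH_0(W_i)-1$. Direct substitution gives
\begin{equation}\label{eq:decomp}
R_n=\ip{r-\xi}{Y-Q_0}+\ip r{Q_0}.
\end{equation}
The first term reflects the error in the weights. The second is the imbalance
that the weights leave in the outcome regression.

\subsection{The highly adaptive lasso}\label{hal}

For $u\in[0,1]^d$, let $\phi_u(w)=1(u\le w)$, with the inequality taken
coordinatewise. A function $f$ has finite sectional variation norm if
$f=\int\phi_u\,d\nu(u)$ for a finite signed measure $\nu$ on $[0,1]^d$, and then
$\|f\|_v=|\nu|([0,1]^d)$. These are exactly the right-continuous functions of
bounded Hardy--Krause variation \citep{aistleitner2015}. For $r\in\R^n$, let
$\|r\|_*=\sup_u|\ip r{\phi_u}|$. Integrating against $\nu$ gives
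\begin{equation}\label{eq:dual}
|\ip rf|\le\|r\|_*\|f\|_v .
\end{equation}

We place knots on the grid
$\mathcal U_n=\prod_{c=1}^d\{W_{1c},\ldots,W_{nc}\}$ and write
$h_\theta=\sum_{u\in\mathcal U_n}\theta_u\phi_u$, so that
$\|h_\theta\|_v=|\theta|_1$. The highly adaptive lasso minimizes an empirical
loss of $h_\theta$ plus $\lambda|\theta|_1$. A smaller penalty $\lambda$ means
more undersmoothing.

On the sample, each $\phi_u$ either vanishes or agrees with a basis function
whose knot is in $\mathcal U_n$. Hence $\|r\|_*$ is a maximum over
$\mathcal U_n$, and the fit minimizes the penalized loss over all functions of
finite variation norm, as in \citet{fang2021}. \citet{ertefaie2020} approximate
this class by placing knots at the observations and their sections. For
$d\ge2$ that is a smaller basis, which our results do not cover.

\section{Methodology}\label{methods}

A natural loss for $H_0$ is $P_n(Ah^2/2-h)$, whose gradient is $Ah-1$. At the
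truth this gradient equals $\xi$, and $\|\xi\|_*$ is typically of order
$n^{-1/2}$. Any penalty of smaller order therefore makes the lasso fit noise,
and it does so nonlinearly. We change the loss so that its gradient at the
truth is far smaller.

In each coordinate, rank the units from largest to smallest, breaking ties by
index. A dyadic interval is a set $\{j2^l+1,\ldots,(j+1)2^l\}$ with integers
$j\ge0$ and $0\le l<\ell$. A dyadic box is a product of $d$ such intervals. For
a step size $0<\gamma\le\ell^{-2}$, define
\[
K_{ij}=\gamma\ell^{-d}\times\#\{\text{dyadic boxes containing the rank vectors
of both $i$ and $j$}\}.
\]
Given $h\in\R^n$, make one forward and one backward pass through the sample:
\begin{equation}\label{eq:sweep}
\omega_i^+=h_i-\sum_{j<i}K_{ij}(A_j\omega_j^+-1),\qquad
\omega_i^-=h_i-\sum_{j>i}K_{ij}(A_j\omega_j^--1).
\end{equation}
In each pass, a unit offsets a small part of the imbalance left by the units
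already visited. Let $\omega(h)=(\omega^++\omega^-)/2$ and
$r_i(h)=A_i\omega_i(h)-1$.

\begin{lemma}\label{lem:sweep}
Suppose that $G_0\ge\kappa>0$, and let $r^\circ=r(H_0)$. The following hold
conditionally on $W_1,\ldots,W_n$.
\begin{enumerate}[label=(\alph*)]
\item There is a symmetric matrix $M$ such that $r(h)=Mh+r(0)$ and
$\ip h{Mh}\ge\|Mh\|_n^2/2$ for all $h\in\R^n$.
\item We have $\E\|r^\circ-\xi\|_n^2\le8\gamma/\kappa^2$, and
$\E(\ip{r^\circ}f)^2\le4\|f\|_n^2/(\kappa^2n)$ for every fixed $f\in\R^n$.
\item The event
\[
\Ev=\bigl\{\|r^\circ\|_*\le\ell^{d+1}/(n\gamma^{1/2}),\
\min\nolimits_i\omega_i(H_0)\ge0\bigr\}
\]
has probability at least $1-8n^d\exp(-\kappa^2\ell^2/16)$.
\end{enumerate}
\end{lemma}

By part (a), $r(h)$ is the gradient, for the inner product $\ip\cdot\cdot$, of
the convex quadratic loss $\mathcal L_n(h)=\ip h{Mh}/2+\ip{r(0)}h$. Setting
$\gamma=0$ would recover $P_n(Ah^2/2-h)$. Our estimator is (\ref{eq:ipw}) with
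weights $\omega(h_{\hat\theta})$, where
\begin{equation}\label{eq:hal}
\hat\theta\in\argmin_\theta\{\mathcal L_n(h_\theta)+\lambda|\theta|_1\}.
\end{equation}
All minimizers give the same estimator. If none exists, we set $\hat\psi=0$;
for the penalties used below, this cannot happen on $\Ev$.

We measure a function by how well it is approximated by functions of finite
variation norm. For $0\le\alpha\le1$, let $\V^\alpha(B)$ consist of all $f$ such
that, for each $t\in(0,1]$, some $g$ satisfies
\begin{equation}\label{eq:class}
\|f-g\|_2\le Bt^\alpha,\qquad\|g\|_v\le Bt^{\alpha-1}.
\end{equation}
This is the real interpolation scale between $L^2(P_0)$ and the variation norm.
We make two assumptions.

\begin{assumption}\label{ass:pos}
There are positive constants $\kappa$ and $B$ such that $G_0\ge\kappa$ and
$\var(Y\mid A=1,W)\le B^2$.
\end{assumption}

\begin{assumption}\label{ass:class}
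$H_0\in\V^\alpha(B)$ and $Q_0\in\V^\beta(B)$, where $0\le\alpha\le1$ and
$0<\beta\le1$.
\end{assumption}

Write $\M(\alpha,\beta)$ for the set of distributions satisfying both, with
$\kappa$ and $B$ fixed. If $G_0$ and $Q_0$ have finite variation norm, as
\citet{ertefaie2020} assume, then Assumption~\ref{ass:class} holds with
$\alpha=\beta=1$ and $B$ large enough, by Lemma~\ref{lem:algebra} of the
Supplementary Material. At the other end, $\alpha=0$ and $B\ge1/\kappa$ allow
every measurable $G_0\ge\kappa$, since we may take $g=0$.

Intermediate exponents admit functions of infinite variation. A H\"older
function of order $s\le1$ has exponent $s/d$, because its step approximation on
$m^d$ cubes has error $O(m^{-s})$ and variation norm $O(m^{d-s})$. When $d=2$
and $W$ has a bounded density, the indicator of a half-plane has exponent
$1/3$, because a staircase with $m$ steps has error $O(m^{-1/2})$ and variation
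norm $O(m)$. Define
\begin{equation}\label{eq:rho}
\rho=\min\left\{\frac{\alpha+2\beta-1}{2(1+2\alpha+\beta)},\
\frac{\alpha}{1+2\alpha}\right\}.
\end{equation}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{ass:pos} and~\ref{ass:class} hold. Let $\gamma$ and
$\lambda$ be nonrandom, with $0<\gamma\le\ell^{-2}$ and
$\ell^{d+1}/(n\gamma^{1/2})\le\lambda\le1$. The estimator defined by
(\ref{eq:hal}) satisfies
\begin{equation}\label{eq:bound}
\E(|R_n|1_\Ev)\le C\left[\lambda^{(\alpha+\beta)/(1+\alpha)}
+n^{-1/2}\{\gamma^{1/2}+\lambda^{\alpha/(1+\alpha)}\}\right],
\end{equation}
where $C$ depends only on $\kappa$ and $B$. If $\alpha+2\beta>1$, the following
also hold.
\begin{enumerate}[label=(\roman*)]
\item With $\gamma=\ell^{-2}$ and $\lambda=\ell^{d+2}/n$, the estimator is
efficient. If $\alpha>0$, then $R_n=o_p(n^{-1/2})$ uniformly over
$\M(\alpha,\beta)$.
\item If $\alpha>0$, $\gamma=\ell^{d+1}n^{-2\rho}$ and
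$\lambda=\ell^{(d+1)/2}n^{\rho-1}$, then, uniformly over $\M(\alpha,\beta)$,
\[
\hat\psi-\psi_0=P_nD^\star(P_0)+O_p\{n^{-1/2-\rho}(\log n)^{(d+1)/2}\}.
\]
In particular, $R_n=O_p\{n^{-3/4}(\log n)^{(d+1)/2}\}$ when $\beta=1$ and
$\alpha\ge1/2$.
\end{enumerate}
\end{theorem}

The reason is that the passes (\ref{eq:sweep}) absorb the noise in the
treatment. They do so without bias, since in each pass the weight of a unit
does not depend on that unit's treatment. The lasso has only the signal left to
fit. For $\alpha=\beta=1$, and ignoring logarithms, the weights carry an error
of order $n^{-1/4}$. Its linear part averages out, and its nonlinear part is at
most of order $n^{-3/8}$. Neither the threshold nor the exponent in
Theorem~\ref{th:upper} can be improved.

\begin{theorem}\label{th:lower}
Let $0<\alpha,\beta\le1$, $\kappa\le1/4$, $B\ge3$ and $\rho_+=\max(\rho,0)$.
There is a $c>0$ such that, for all large $n$, every weighting estimator
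satisfies
\[
\sup_{P_0\in\M(\alpha,\beta)}\pr_{P_0}\bigl(|R_n|\ge cn^{-1/2-\rho_+}\bigr)\ge c .
\]
If $\alpha\le\beta$, the same holds for every estimator, even when the supremum
is restricted to $|Y|\le1$. In both statements $W$ may be taken uniform.
\end{theorem}

Thus, for $\alpha,\beta>0$, a uniformly efficient weighting estimator exists if
and only if $\alpha+2\beta>1$. The boundary belongs to the impossible side. For
$\alpha=\beta=1$, the proof uses only functions with $\|H_0\|_v\le3$ and
$\|Q_0\|_v\le3$, so the bound $n^{-3/4}$ applies to all estimators in the finite
variation model itself. For $\alpha>\beta$, the proof may use regressions that
are bounded in $L^2$ but not uniformly. In that range we do not claim
optimality for bounded outcomes, or among estimators that model the outcome.

To compare with earlier conditions, take $W$ uniform. Then $\V^\alpha(B)$
contains a H\"older ball of order $\alpha$ in the first coordinate, so its
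members cannot be estimated uniformly at a rate faster than
$n^{-\alpha/(1+2\alpha)}$ \citep{stone1982}. The product of the two nuisance
rates can therefore be $o(n^{-1/2})$ only if $\alpha\beta>1/4$, and
$\V^\beta(B)$ can be a Donsker class only if $\beta>1/2$. Each of these
inequalities implies $\alpha+2\beta>1$, and both fail for
$1/3<\alpha=\beta\le1/2$. As a concrete case, let $d=2$ and let $W$ have a
bounded density. Theorem~\ref{th:upper} then covers a Lipschitz regression
together with a propensity score that takes one value on each side of an
oblique line, for which $(\alpha,\beta)=(1/3,1/2)$. All proofs are in the
Supplementary Material.

\section{Estimation}\label{estim}

\subsection{Undersmoothing the log-likelihood fit}

The same construction, used only as a proof device, removes the approximation
assumption for the ordinary logistic fit. Let $\eta_n$ be a minimizer of
$P_n\{\log(1+e^{h_\theta})-Ah_\theta\}+\lambda|\theta|_1$ over functions
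$h_\theta$. Define the truncated fit $G_n=\max(\expit\eta_n,\kappa')$ for a
fixed $\kappa'\in(0,\kappa)$.

\begin{theorem}\label{th:lik}
Suppose that Assumption~\ref{ass:pos} holds, that $G_0\le1-\kappa$, and that
$G_0$ and $Q_0$ have finite sectional variation norm. If the nonrandom penalty
satisfies $\lambda\to0$ and $n\lambda/\ell^{d+2}\to\infty$, then
$\hat\psi=P_n(AY/G_n)$ has remainder
\[
R_n=O_p\{\lambda+\ell^{2d+2}/(n\lambda)^2\}.
\]
It is therefore efficient whenever $n^{1/2}\lambda\to0$ and
$n^{3/4}\lambda/\ell^{d+1}\to\infty$.
\end{theorem}

Every selected basis function has an empirical score of absolute value
$\lambda$. Hence $n^{1/2}\lambda\to0$ is the undersmoothing condition (4) of
\citet{ertefaie2020}. The lower limit on $\lambda$ replaces both their
approximation assumption and their requirement that the fit stay in a Donsker
class. The best bound given by Theorem~\ref{th:lik} is $n^{-2/3}$ up to
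logarithms; we do not claim that it is sharp.

\subsection{Choice of tuning parameters}

The choice in Theorem~\ref{th:upper}(i) depends only on $n$ and $d$, so a single
set of weights is efficient throughout the region $\alpha+2\beta>1$. The choice
in part (ii) also depends on $\rho$, which equals $1/4$ in the finite variation
model. Neither choice uses $\kappa$, $B$ or the outcomes. The constant in
(\ref{eq:bound}) is free of $d$. For $\alpha>0$, both parts therefore remain
valid when $d=o(\log n/\log\log n)$, since then $\ell^d=n^{o(1)}$ and
$\pr(\Ev)\to1$.

The powers of $\log n$ are not matched by Theorem~\ref{th:lower}, and they make
these choices conservative at practical sample sizes. The lasso has up to $n^d$
columns. We make no claim about finite-sample performance.

\subsection{Nonnegative and stabilized weights}\label{stab}

The weights from (\ref{eq:hal}) can be negative. To prevent this, one may use
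$\omega(\hat h)$, where
\begin{equation}\label{eq:nonneg}
\hat h\in\argmin_{h\in\R^n}\bigl\{\ip h{Mh}:\ \|r(h)\|_*\le\lambda,\
A_i\omega_i(h)\ge0\text{ for all }i\bigr\}.
\end{equation}
Theorem~\ref{th:upper} holds unchanged for this estimator, and our proof covers
both versions. In either version, the basis function $\phi_0=1$ gives
$|n^{-1}\sum_iA_i\omega_i-1|\le\lambda$. Normalizing the weights therefore
changes $\hat\psi$ by $O_p(\lambda)$, which does not affect parts (i) and (ii).

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}\Large Supplementary Material\end{center}

\section{Upper bounds: Proofs of Lemma~\ref{lem:sweep} and
Theorem~\ref{th:upper}}

Until the proof of Theorem~\ref{th:upper}, we condition on the covariates. Let
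$z_i$ be the vector indexed by dyadic boxes whose entry is
$(\gamma/\ell^d)^{1/2}$ if the box contains the rank vector of unit $i$, and
zero otherwise. Each rank lies in exactly $\ell$ dyadic intervals, so
\[
K_{ij}=z_i^\top z_j,\qquad|z_i|^2=\gamma .
\]
The units with $W_{ic}\ge u_c$ have ranks $1,\ldots,m$ in coordinate $c$, for
some $0\le m<2^\ell$. The binary expansion of $m$ splits this set into at most
$\ell$ disjoint dyadic intervals. Taking products, $W_i\ge u$ holds exactly when
the rank vector of $i$ lies in one of at most $\ell^d$ disjoint boxes. Let $v_u$
be $(\ell^d/\gamma)^{1/2}$ times the indicator of this family of boxes. Then
\begin{equation}\label{eq:factor}
\phi_u(W_i)=v_u^\top z_i,\qquad|v_u|\le\ell^d\gamma^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:walk}
Let $0<\kappa\le1$. Let $(\varepsilon_i,\chi_i)$, $i\le n$, be independent pairs
with $\chi_i\in\{0,1\}$, $\E\varepsilon_i=0$, $|\varepsilon_i|\le1/\kappa$ and
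$\E\varepsilon_i^2\le\kappa^{-2}\E\chi_i$. Define
\[
S_0=0,\qquad x_i=\varepsilon_i-\chi_iz_i^\top S_{i-1},\qquad
S_i=S_{i-1}+x_iz_i .
\]
Then $\E(z_i^\top S_{i-1})^2\le8\gamma/\kappa^2$. With probability at least
$1-4n^d\exp(-\kappa^2\ell^2/16)$,
\[
\|x\|_*\le\ell^{d+1}/(n\gamma^{1/2}),\qquad
\max_i|z_i^\top S_{i-1}|\le\ell\gamma^{1/2}.
\]
\end{lemma}

\begin{proof}
We show by induction on $i$ that
\begin{equation}\label{eq:mgf}
\E\exp(v^\top S_i)\le\exp(4|v|^2/\kappa^2)\qquad\text{whenever }
|v|\le\kappa/(4\gamma^{1/2}).
\end{equation}
This is clear for $i=0$. For $i\ge1$, put $s=v^\top z_i$ and $v'=v-\chi_isz_i$.
Then $|s|\le\kappa/4$ and
\[
v^\top S_i=(v')^\top S_{i-1}+\varepsilon_is,\qquad
|v'|^2=|v|^2-\chi_i(2-\gamma)s^2\le|v|^2-\chi_is^2 .
\]
The pair $(\varepsilon_i,\chi_i)$ is independent of $S_{i-1}$. Conditioning on
it and applying the induction hypothesis to $v'$ gives
\[
\E\exp(v^\top S_i)\le\exp(4|v|^2/\kappa^2)\,\E e^X,\qquad
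X=\varepsilon_is-4\chi_is^2/\kappa^2 .
\]
Since $X\le1$, we have $e^X\le1+X+X^2$. Also
$X^2\le2\varepsilon_i^2s^2+32\chi_is^4/\kappa^4$. Therefore
\[
\E e^X\le1+(\E\chi_i)\frac{s^2}{\kappa^2}
\left(-4+2+\frac{32s^2}{\kappa^2}\right)\le1,
\]
which proves (\ref{eq:mgf}).

The vector $S_i$ is bounded, so we may expand (\ref{eq:mgf}) at $v=0$. This
gives $\E S_i=0$ and $\E(v^\top S_i)^2\le8|v|^2/\kappa^2$ for every $v$, and the
first claim follows. Since $\gamma\le\ell^{-2}$, (\ref{eq:mgf}) applies to
vectors of length $\kappa^2\ell/8$. Markov's inequality then gives, for every
$v$,
\[
\pr(|v^\top S_i|>\ell|v|)\le2\exp(-\kappa^2\ell^2/16).
\]
By (\ref{eq:factor}), $n\ip x{\phi_u}=v_u^\top S_n$. A union bound over the at
most $n^d$ knots and the $n$ units completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
Let $\bA=\operatorname{diag}(A_1,\ldots,A_n)$, and let $N$ be the strictly lower
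triangular part of $K$, so that $K=N+N^\top+\gamma I$. With
$r_i^\pm=A_i\omega_i^\pm-1$, the recursions (\ref{eq:sweep}) read
\[
(I+\bA N)r^+=\bA h-1,\qquad(I+\bA N^\top)r^-=\bA h-1 .
\]
Both matrices on the left are triangular with unit diagonal. Thus
$r(h)=Mh+r(0)$ with $M=(M_++M_-)/2$, where
\[
M_+=(I+\bA N)^{-1}\bA,\qquad
M_-=(I+\bA N^\top)^{-1}\bA=\bA(I+N^\top\bA)^{-1}=M_+^\top .
\]
In particular, $M$ is symmetric. If $x=M_+h$, then $x=\bA(h-Nx)$, and so
$\bA x=x$. As $K$ is positive semidefinite,
\begin{equation}\label{eq:coercive}
x^\top h=|x|^2+x^\top Nx=|x|^2+\tfrac12(x^\top Kx-\gamma|x|^2)\ge\tfrac12|x|^2 .
\end{equation}
The same holds for $x=M_-h$. Hence
$h^\top Mh\ge(|M_+h|^2+|M_-h|^2)/4\ge|Mh|^2/2$, which proves (a).

Now take $h=H_0$. The pairs $(\varepsilon_i,\chi_i)=(\xi_i,A_i)$ satisfy the
conditions of Lemma~\ref{lem:walk}, because
$\E\xi_i^2\le1/G_0(W_i)\le\kappa^{-2}\E A_i$. For these pairs, $x=r^+$ and
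$\omega_i^+=H_0(W_i)-z_i^\top S_{i-1}$. The backward pass is the same recursion
with the units in reverse order. Applying Lemma~\ref{lem:walk} to both passes
and averaging gives the first bound in (b). It also gives (c), since
$\ell\gamma^{1/2}\le1\le H_0$.

For the second bound in (b), write $f^\top r^+=y^\top\xi$ with
$y=(I+N^\top\bA)^{-1}f$. Since $y_i=f_i-\sum_{j>i}K_{ij}A_jy_j$, the entry $y_i$
depends only on $A_{i+1},\ldots,A_n$. The terms $\xi_iy_i$ are therefore
orthogonal, and
\[
\E(f^\top r^+)^2=\sum_i\E\xi_i^2\,\E y_i^2\le\kappa^{-2}\E|\bA y|^2
=\kappa^{-2}\E|M_-f|^2\le4\kappa^{-2}|f|^2 .
\]
The last step uses $|M_-f|\le2|f|$, which follows from (\ref{eq:coercive}). The
same bound holds for $r^-$, and hence for the average $r^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
We work on $\Ev$, where $\|r^\circ\|_*\le\lambda$. This event depends only on
the covariates and treatments.

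\emph{Step 1: optimality conditions.}
By convexity and (\ref{eq:dual}),
\[
\mathcal L_n(h_\theta)+\lambda|\theta|_1
\ge\mathcal L_n(H_0)+\ip{r^\circ}{h_\theta-H_0}+\lambda|\theta|_1
\ge\mathcal L_n(H_0)-\ip{r^\circ}{H_0}.
\]
A quadratic function that is bounded below on a nonempty polyhedron attains its
infimum there \citep{frank1956}. Splitting $\theta$ into positive and negative
parts thus shows that (\ref{eq:hal}) has a solution. So does (\ref{eq:nonneg}),
for which $H_0$ is feasible. In either problem, convexity forces any two fitted
vectors $h,h'$ to satisfy $\ip{h-h'}{M(h-h')}=0$, so that $r(h)=r(h')$.

Let $\hat h$ be a fitted vector, and put $\hat r=r(\hat h)$ and
$\Delta=\hat r-r^\circ=M(\hat h-H_0)$. We claim that
\begin{equation}\label{eq:kkt}
\|\hat r\|_*\le\lambda,\qquad\ip\Delta{\hat h}\le0 .
\end{equation}
For (\ref{eq:hal}), the subgradient conditions give $\|\hat r\|_*\le\lambda$ and
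$\ip{\hat r}{\hat h}=-\lambda|\hat\theta|_1\le\ip{r^\circ}{\hat h}$. For
(\ref{eq:nonneg}), the first inequality is a constraint. The second is the
first-order condition $\ip{M\hat h}{H_0-\hat h}\ge0$, since $M$ is symmetric.

\emph{Step 2: the nonlinear part of the error.}
Let $g$ have finite variation norm. By Lemma~\ref{lem:sweep}(a), (\ref{eq:kkt})
and $\|\Delta\|_*\le2\lambda$,
\[
\tfrac12\|\Delta\|_n^2\le\ip\Delta{\hat h-H_0}\le-\ip\Delta{H_0}
\le2\lambda\|g\|_v+\|\Delta\|_n\|H_0-g\|_n .
\]
It follows that
\begin{equation}\label{eq:oracle}
\|\Delta\|_n^2\le8\lambda\|g\|_v+4\|H_0-g\|_n^2 .
\end{equation}
Set $t=\lambda^{1/(1+\alpha)}\le1$. Let $g$ and $q$ be nonrandom approximations
to $H_0$ and $Q_0$ supplied by (\ref{eq:class}) at this $t$. Then
(\ref{eq:oracle}) gives $\E(\|\Delta\|_n^21_\Ev)\le(8B+4B^2)t^{2\alpha}$.

\emph{Step 3: the two terms of (\ref{eq:decomp}).}
The vector $\hat r-\xi$ vanishes at untreated units. Given the covariates and
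treatments, the first term therefore has mean zero and variance at most
$B^2\|\hat r-\xi\|_n^2/n$. Since $\hat r-\xi=\Delta+(r^\circ-\xi)$,
Lemma~\ref{lem:sweep}(b) gives
\begin{equation}\label{eq:first}
\E\{|\ip{\hat r-\xi}{Y-Q_0}|1_\Ev\}
\le Cn^{-1/2}\bigl[\gamma^{1/2}+\{\E(\|\Delta\|_n^21_\Ev)\}^{1/2}\bigr].
\end{equation}
For the second term, write
\[
\ip{\hat r}{Q_0}=\ip{\hat r}q+\ip\Delta{Q_0-q}+\ip{r^\circ}{Q_0-q}.
\]
The first summand is at most $\lambda Bt^{\beta-1}=Bt^{\alpha+\beta}$ in absolute
value. By the Cauchy--Schwarz inequality and Step 2, the second has expected
absolute value on $\Ev$ at most $Ct^{\alpha+\beta}$. By
Lemma~\ref{lem:sweep}(b), the third has expected absolute value at most
$2B\kappa^{-1}n^{-1/2}t^\beta$. Moreover, $n^{-1/2}\le\lambda^{1/2}\le t^\alpha$.
Hence
\begin{equation}\label{eq:second}
\E\{|\ip{\hat r}{Q_0}|1_\Ev\}\le Ct^{\alpha+\beta}.
\end{equation}
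Together with (\ref{eq:first}) and Step 2, this proves (\ref{eq:bound}).

\emph{Step 4: the two choices of tuning.}
Both choices are admissible for large $n$, and $\pr(\Ev)\to1$ uniformly. The
inequality $\alpha+2\beta>1$ is equivalent to $(\alpha+\beta)/(1+\alpha)>1/2$.
For $\alpha>0$, part (i) thus follows from (\ref{eq:bound}).

For $\alpha=0$, the right side of (\ref{eq:second}) is still $o(n^{-1/2})$.
Finite linear combinations of the $\phi_u$ are dense in $L^2$ of the covariate
distribution, because the sets $\{w:w\ge u\}$ form a $\pi$-system that contains
the cube and generates its Borel sets. Applying (\ref{eq:oracle}) with a fixed
such $g$, and then letting $g\to H_0$, shows that
$\E(\|\Delta\|_n^21_\Ev)\to0$. So the right side of (\ref{eq:first}) is
$o(n^{-1/2})$ as well.

For part (ii), the two upper bounds on $\rho$ in (\ref{eq:rho}) are equivalent
to
\[
(1-\rho)\frac{\alpha+\beta}{1+\alpha}\ge\frac12+\rho,\qquad
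(1-\rho)\frac{\alpha}{1+\alpha}\ge\rho .
\]
Each term of (\ref{eq:bound}) is therefore at most
$Cn^{-1/2-\rho}\ell^{(d+1)/2}$. If $\beta=1$ and $\alpha\ge1/2$, then $\rho=1/4$.
\end{proof}

\section{Lower bounds: Proof of Theorem~\ref{th:lower}}

In this section we write $\rho$ for $\rho_+$, and $\rho_1,\rho_2$ for the two
entries of the minimum in (\ref{eq:rho}). Either $\rho=\rho_2$ or
$\rho_1\le\rho<\rho_2$. In each case we construct priors that give
$\M(\alpha,\beta)$ probability tending to one. It is enough to bound the
probability of a large remainder from below under one of these priors.

\subsection{The common construction}

Let $W$ be uniform, and set
\[
c_0=1/32,\qquad k=\lceil n^{1-2\rho}\rceil\le n,\qquad a=c_0n^{-\rho},
\]
so that $na^2/k\le c_0^2$. Divide the cube into $k$ cells of equal width along
the first coordinate, each closed on the left. Let $j(i)$ be the cell of unit
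$i$, and let $m_j$ be the number of units in cell $j$. Then $m_{j(1)}-1$ is
binomial with parameters $n-1$ and $1/k$. Put $e_i=2A_i-1$.

For $\zeta\in\{-1,0,1\}^k$, let the propensity score on cell $j$ be
$G=(1+a\zeta_j)/2$, and let $H=1/G$. Then $G\ge1/4$ and $|H-2|\le4a|\zeta_j|$.
If the regression is $Q$, the remainder of $\hat\psi$ is $\hat\psi-T$, where
\[
T=P_n\{AH(Y-Q)+Q\}.
\]

We use the following membership criterion. Let $0<s\le1$, $1/k\le p\le1$ and
$t_0=1/(kp^{1/2})\le1$. Suppose that $f=f_0+f_j$ on cell $j$, where $|f_0|\le2$,
at most $2pk$ of $f_1,\ldots,f_k$ are nonzero, and
\begin{equation}\label{eq:member}
\max_{j\ge1}|f_j|\le t_0^s/(4p^{1/2}).
\end{equation}
Then $f\in\V^s(3)$. Indeed, for $t\ge t_0$ take $g=f_0$, whose error is at most
$t_0^s\le t^s$. For $t<t_0$ take $g=f$. The indicator of a cell has variation
norm at most two, so $\|f\|_v\le2+kp^{1/2}t_0^s=2+t_0^{s-1}\le3t^{s-1}$.

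\subsection{The case $\rho=\rho_2$, for all estimators}

Let the $\zeta_j$ be independent fair signs. Let $Y$ be a fair sign independent
of everything else, so that $Q=0$. Since $k\le2n^{1/(1+2\alpha)}$, we have
$4a\le k^{-\alpha}/4$. Criterion (\ref{eq:member}) with $p=1$ gives
$H\in\V^\alpha(3)$.

Draw $\zeta'$ from the posterior distribution, conditionally independently of
$\zeta$ given the data, and define $H'$ and $T'$ from $\zeta'$. The posterior
does not involve the outcomes, and the posterior mean of $\zeta_j$ is
\[
\mu_j=\tanh\Bigl\{\operatorname{artanh}(a)\sum_{i:j(i)=j}e_i\Bigr\}.
\]
Given $\zeta$ and the covariates, the sum has second moment at most
$m_j+a^2m_j^2$. Using $\E m_{j(1)}\le2n/k$ and $\E m_{j(1)}^2\le5(n/k)^2$, we
obtain $\E\mu_{j(1)}^2\le4(2c_0^2+5c_0^4)\le1/4$.

Let $F=n^{-1}\sum_iA_i1(\zeta_{j(i)}\ne\zeta'_{j(i)})$. Under the prior
$\E A_1=1/2$, so
\[
\E F=\E\{A_1(1-\mu_{j(1)}^2)/2\}\ge1/8 .
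\]
As $F\le1$, it follows that $\pr(F\ge1/16)\ge1/16$.

Given $\zeta$, $\zeta'$, the covariates and the treatments,
$T-T'=P_n\{A(H-H')Y\}$ is a weighted sum of independent signs. Its variance is
at least $16a^2F/n$, and its fourth moment is at most three times the squared
variance. By the Paley--Zygmund inequality, its square is at least half the
variance with probability at least $1/12$. Hence
$\pr\{|T-T'|\ge a(2n)^{-1/2}\}\ge1/192$. For any estimator, $\hat\psi-T$ and
$\hat\psi-T'$ have the same distribution. Therefore
\[
\pr\{|\hat\psi-T|\ge a(8n)^{-1/2}\}\ge1/384,
\]
as required.

\subsection{A sparse prior for the case $\rho_1\le\rho<\rho_2$}

Define
\[
t_0=(n^{-\rho}/k)^{1/(1+\alpha)},\qquad p=(kt_0)^{-2}=n^{2\rho}t_0^{2\alpha},
\qquad b=c_0n^{-1/2}/p,
\]
and let $\delta=pab=c_0^2n^{-1/2-\rho}$. Here
$n^{\rho-1}/2\le t_0^{1+\alpha}\le n^{\rho-1}$. Since $\rho<\rho_2$, we have
$p\to0$, and we take $n$ large enough that $p\le1/2$. The product $pk$ has order
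$n^{1-2\alpha(1-\rho)/(1+\alpha)}$. It diverges because $\alpha=1$ implies
$\rho\ge\rho_1>0$. Finally, $\rho\ge\rho_1$ gives
$t_0^{\alpha+\beta}\ge n^{-1/2-\rho}/2$. Thus
\begin{equation}\label{eq:ab}
a=c_0t_0^\alpha p^{-1/2},\qquad b\le2c_0t_0^\beta p^{-1/2}.
\end{equation}

Let the $\zeta_j$ be independent, equal to $1$ and $-1$ with probability $p/2$
each, and zero otherwise. On cell $j$, put $Q_\zeta=b\zeta_j/(1+a\zeta_j)$, so
that $|Q_\zeta|\le2b|\zeta_j|$. The number $J$ of nonzero $\zeta_j$ satisfies
$J/(pk)\to1$ in probability. With probability tending to one, therefore,
\begin{equation}\label{eq:typical}
J\le2pk,\qquad
\delta_\zeta:=\E\{(2A-1)Q_\zeta(W)\mid\zeta\}
=\frac{ab}k\sum_j\frac{\zeta_j^2}{1+a\zeta_j}\ge\frac{3\delta}4 .
\end{equation}
On this event, (\ref{eq:member}) and (\ref{eq:ab}) give $H\in\V^\alpha(3)$ and
$\pm Q_\zeta\in\V^\beta(3)$.

\subsection{All estimators, when $\alpha\le\beta$}

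In this case (\ref{eq:ab}) gives $b\le2a$. Set $Y=0$ when $A=0$. When $A=1$, let
$Y\in\{-1,1\}$ have mean $Q_\zeta(W)$ under one prior and $-Q_\zeta(W)$ under
the other. Denote the resulting joint laws of $\zeta$ and the sample by $\pr_+$
and $\pr_-$.

We first show that the sample cannot distinguish them. Let $\E_0$ denote
expectation under $\zeta=0$, given the covariates. Relative to that law, an
observation in cell $j$ has density $1+\zeta_js_i^\pm$, where
$s_i^\pm=ae_i\pm bA_iY_i$. These scores satisfy
\[
\E_0s_i^\pm=0,\qquad\E_0(s_i^\pm)^2=x:=a^2+b^2/2,\qquad
\E_0(s_i^+s_i^-)=y:=a^2-b^2/2 .
\]
Given the covariates, the cells are independent. Cell $j$ has mixture density
\[
\Lambda_j^\pm=1+p\sum_S\prod_{i\in S}s_i^\pm\ge1-p\ge1/2,
\]
where $S$ ranges over nonempty sets of even size of units in the cell. Products
over different sets are orthogonal, so
\[
\E_0(\Lambda_j^+-\Lambda_j^-)^2
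=2p^2\sum_{l\ge2,\ l\text{ even}}\binom{m_j}l(x^l-y^l).
\]
For even $l$ we have $x^l-y^l\le(l/2)x^{l-2}(x^2-y^2)=lx^{l-2}a^2b^2$. Also
$\E\binom{m_j}l\le(n/k)^l/l!$ and $x\le3a^2$. Bound the Kullback--Leibler
divergence in each cell by the chi-squared divergence, sum over cells, and
average over the covariates. The divergence between the two laws of the sample
is then at most
\[
4kp^2a^2b^2\sum_{l\ge2}\frac{(n/k)^lx^{l-2}}{(l-1)!}
\le\frac{4n^2\delta^2}k\,e^{nx/k}\le4c_0^4e^{3c_0^2}.
\]
By Pinsker's inequality, their total variation distance is below $1/2$.

Next we show that $T$ separates them. Let $T_0=2P_n(AY)$, which is a statistic.
Then
\[
T-T_0=P_n\{A(H-2)Y+(1-AH)Q\}.
\]
Given $\zeta$, this has mean $\E\{(1-2G)Q\mid\zeta\}=\mp\delta_\zeta$ under
$\pr_\pm$. Each summand is $O(a)$ and vanishes on cells with $\zeta_j=0$. On the
event (\ref{eq:typical}), the conditional variance is therefore
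$O(a^2p/n)=o(\delta^2)$. With probability tending to one, we thus have
$T\le T_0-\delta/2$ under $\pr_+$ and $T\ge T_0+\delta/2$ under $\pr_-$. For any
estimator,
\begin{align*}
&\pr_+(|\hat\psi-T|\ge\delta/2)+\pr_-(|\hat\psi-T|\ge\delta/2)\\
&\qquad\ge\pr_+(\hat\psi\ge T_0)+\pr_-(\hat\psi<T_0)-o(1)\ge1/2-o(1),
\end{align*}
where the $o(1)$ term does not depend on the estimator.

\subsection{Weighting estimators, when $\alpha>\beta$}

Keep the sparse prior, and let $Y$ equal $Q_\zeta(W)$ plus independent standard
normal noise. Let $\mathcal F$ be the $\sigma$-field generated by the covariates
and treatments. By (\ref{eq:decomp}), given $\zeta$ and $\mathcal F$, the
remainder is normal with mean $Z=\ip r{Q_\zeta}$ and standard deviation
$X=n^{-1/2}\|r-\xi\|_n$. So $|R_n|\ge\max(|Z|,X)$ with conditional probability
at least $1/7$. It suffices to show that $\max(|Z|,X)\ge\delta/4$ with
probability at least $1/2-o(1)$.

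On the event (\ref{eq:typical}), $\ip e{Q_\zeta}$ has mean $\delta_\zeta$ and
variance at most $8pb^2/n$, given $\zeta$. This variance is $o(\delta^2)$
because $npa^2$ has the order of $pk$. Also $\E\|\xi-e\|_n^2\le16a^2p=o(a^2)$.
Hence, with probability tending to one,
\begin{equation}\label{eq:null}
\ip e{Q_\zeta}\ge\delta/2,\qquad\|\xi-e\|_n\le a/64 .
\end{equation}

We now show that the weights cannot locate the nonzero cells. The posterior
probability $\pi_j=\pr(\zeta_j\ne0\mid\mathcal F)$ equals
$p\Gamma_j/(1-p+p\Gamma_j)$, where
\[
\Gamma_j=\frac12\prod_{i:j(i)=j}(1+ae_i)+\frac12\prod_{i:j(i)=j}(1-ae_i).
\]
Given the covariates, its second moment is
\[
\E_0\{p^2\Gamma_j^2/(1-p+p\Gamma_j)\}\le2p^2(1+a^2)^{m_j}.
\]
Put $\Pi^2=n^{-1}\sum_i\pi_{j(i)}^2$. Then
$\E\Pi^2\le2p^2(1+a^2)(1+a^2/k)^{n-1}\le4p^2$.

The vector $v=r-e$ is $\mathcal F$-measurable, so
\[
\E\{|\ip v{Q_\zeta}|\mid\mathcal F\}\le\frac{2b}n\sum_i|v_i|\pi_{j(i)}
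\le2b\|v\|_n\Pi .
\]
The ratio $|\ip v{Q_\zeta}|/\|v\|_n$, taken as zero when $v=0$, thus has mean at
most $4bp$. By Markov's inequality, $|\ip v{Q_\zeta}|\le8bp\|v\|_n$ with
probability at least $1/2$.

Suppose that this bound and (\ref{eq:null}) both hold. If $\|v\|_n\le a/32$,
then $Z\ge\delta/2-\delta/4=\delta/4$. Otherwise $\|r-\xi\|_n\ge a/64$, and
$X\ge a/(64n^{1/2})=\delta/2$. This completes the proof of
Theorem~\ref{th:lower}. \qed

\section{The log-likelihood fit: Proof of Theorem~\ref{th:lik}}

We first record two known closure properties, with a proof for completeness.

\begin{lemma}\label{lem:algebra}
We have $\|fg\|_v\le\|f\|_v\|g\|_v$. If $\|f\|_v<\infty$ and $F$ is $d$ times
continuously differentiable on a compact interval containing the range of $f$,
then $\|F\circ f\|_v<\infty$.
\end{lemma}

\begin{proof}
The first claim follows from $\phi_u\phi_{u'}=\phi_{u\vee u'}$. For the second,
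let $\nu$ represent $f$. Fix a nonempty set $s$ of coordinates, set the others
to zero, and take a rectangular grid on this section. On a box of the grid, let
$\tilde f$ be the multilinear interpolant of the vertex values of $f$, rescaled
to $[0,1]^s$. The mixed increment of $F\circ f$ over the box is the integral of
the mixed derivative of $F\circ\tilde f$.

For nonempty $s'\subseteq s$, the mixed derivative of $\tilde f$ in the
coordinates $s'$ is a convex combination of mixed increments of $f$. It is
therefore bounded by $|\nu|(I_{s'})$, where $I_{s'}$ is the set of points whose
coordinates in $s'$ lie in the corresponding half-open sides of the box. By the
chain rule, the increment of $F\circ f$ is at most
$C\sum_{\mathcal P}\prod_{s'\in\mathcal P}|\nu|(I_{s'})$ in absolute value, where
$\mathcal P$ ranges over partitions of $s$. The sum of each product over the
grid factorizes and is at most $\|f\|_v^{|\mathcal P|}$. So $F\circ f$ has
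bounded Hardy--Krause variation, and it inherits right-continuity from $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lik}]
By Lemma~\ref{lem:algebra}, $\eta_0=\logit G_0$ and $H_0$ have finite variation
norm. Put $\gamma=\{2\ell^{d+1}/(n\lambda)\}^2$, so that $\ell\gamma^{1/2}\to0$.
Apply Lemma~\ref{lem:walk}, given the covariates, with
$\varepsilon_i=A_i-G_0(W_i)$ and $\chi_i=1$. Setting $y_i=z_i^\top S_{i-1}$
gives $A-G_0=x+y$ with $\|y\|_n^2=O_p(\gamma)$. With probability tending to one,
$\|x\|_*\le\lambda/2$ and $\max_i|y_i|\le\ell\gamma^{1/2}$. We work on this
event.

Let $\tilde G=\expit\eta_n$ and $f=\eta_n-\eta_0$. The subgradient conditions
are $\|A-\tilde G\|_*\le\lambda$ and
$\ip{A-\tilde G}{\eta_n}=\lambda\|\eta_n\|_v$. Since
$\tilde G-G_0=x+y-(A-\tilde G)$, they combine with (\ref{eq:dual}) to give
\[
\ip{\tilde G-G_0}f+\frac\lambda2\|\eta_n\|_v
\le\frac{3\lambda}2\|\eta_0\|_v+\ip yf .
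\]
Let $m=\min(f^2,|f|)$. Because $\eta_0$ is bounded, $(\tilde G-G_0)f\ge cm$
pointwise for some $c>0$. For large $n$ we have $|y_i|\le c/2$, and then
$|y_if_i|\le cm_i/2+y_i^2/(2c)$. It follows that
\begin{equation}\label{eq:lik}
P_nm+\lambda\|\eta_n\|_v=O_p(\lambda+\gamma).
\end{equation}

With $r=A/G_n-1$, we have the pointwise bounds
\[
(r-\xi)^2\le Cm,\qquad\bigl|r-(A-\tilde G)\{H_0-(H_0-1)f\}\bigr|\le Cm .
\]
When $|f|$ is below a small constant, no truncation occurs, and both follow by
expanding $1/\tilde G=1+(H_0-1)e^{-f}$. Otherwise they hold because $r$ and $\xi$
are bounded and $1+|f|\le Cm$.

By the first bound and (\ref{eq:lik}), the first term of (\ref{eq:decomp}) is
$O_p\{n^{-1/2}(\lambda+\gamma)^{1/2}\}$. This is $O_p(\lambda+\gamma)$, since
$n\lambda\to\infty$. The function $Q_0$ is bounded, so the second bound,
(\ref{eq:dual}) and Lemma~\ref{lem:algebra} give
\begin{align*}
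|\ip r{Q_0}|&\le\lambda\bigl\|Q_0\{H_0-(H_0-1)f\}\bigr\|_v+CP_nm\\
&\le C(\lambda+\lambda\|\eta_n\|_v+P_nm)=O_p(\lambda+\gamma).
\end{align*}
Hence $R_n=O_p(\lambda+\gamma)$, as claimed.
\end{proof}

\end{document}
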